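# Exact asymptotic minimax risk for the service time distribution in the $M/G/\infty$ queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length of an $M/G/\infty$ queue with arrival rate $\lambda$ is recorded every $\delta$ time units during a period of length $T$. We find the minimax mean squared error for $G(x_0)$, including the constants, when $T\to\infty$ and $\delta\to0$ in any manner. Over a local Hölder class with parameters $\beta,L$ it is equivalent to $(x_0+1/\lambda)/T+b^2L^2\delta^{2\beta}$, where $b$ is an optimal recovery constant. Under a moment restriction, $x_0+1/\lambda$ is replaced by the supremum of an information bound $V(G)$. A single estimator, built from cumulants of the queue length, attains this bound locally uniformly at every $G$ in the class. The lower bounds hold for the queue itself and use no Gaussian approximation.

**Short title:** Exact minimax risk in the $M/G/\infty$ queue

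**AMS subject classification:** 62G05, 62C20, 62M09, 60K25

## 1 Introduction

In the $M/G/\infty$ queue, customers enter at the points of a Poisson process of rate $\lambda$ and stay for independent times with distribution $G$. An observer who only counts the customers present does not know which departure belongs to which arrival. We ask how accurately this observer can estimate $G(x_0)$ from counts taken every $\delta$ time units over a period of length $T$.

Earlier work differs in the data it uses. Brown (1970) estimated $G$ consistently from unmatched arrival and departure epochs, and Blanghaps, Nov and Weiss (2013) extended his method. For such continuously recorded data, Goldenshluger (2018) constructed estimators from covariances and computed their mean squared errors exactly. Busy periods were used by Bingham and Pitts (1999) and Hall and Park (2004). Estimation from the covariance of the queue length appears in Pickands and Stine (1997) and Bingham and Pitts (1999).

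Two papers on the sampled queue length are closest to ours. Goldenshluger (2015, Theorem 1) assumed that $G$ is $\beta$-Hölder near $x_0$ and has a bounded second moment. For $\delta=O(T^{-1/(2\beta+2)})$ he obtained a mean squared error of order $T^{-\beta/(\beta+1)}$. He regarded lower bounds for the queue as apparently intractable, and argued from a Gaussian model that this rate should be optimal. Sauri and Veraart (2022, Theorem 2) studied trawl processes, of which the queue length is an example. Their difference quotient of the sample autocovariance is asymptotically normal at rate $\sqrt T$, with a bias of order $\delta$, for each fixed $G$ with a positive continuous density and a polynomial tail bound. The parametric rate is therefore known to be attainable on fine grids. We know of no published minimax lower bound or efficient estimator for this problem.

We prove that the minimax mean squared error is
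$$
(1+o(1))\Big[\frac{\sup_GV(G)}{T}+b^2L^2\delta^{2\beta}\Big]
$$
as $T\to\infty$ and $\delta\to0$, with no relation between the two. Here $V(G)$ is the information bound for continuous observation of the queue, and $b$ measures how well a value of $G$ is determined by its averages over grid cells. The result covers the class of Goldenshluger (2015) and its analogues with any moment of order $p>1$. Without a moment restriction the first constant is explicit: it equals $x_0+1/\lambda$.

Two devices drive the proof. First, all joint cumulants of a queue started empty are linear in $G$, so they supply control variates whose defining identities hold exactly on the grid. Second, the path between two empty instants is generated by customers who both arrive and leave between them. This lets us show that the cumulants exhaust the Fisher information, without computing a likelihood.

Several general ideas are borrowed. Reaching efficiency through a growing set of moment conditions follows Chamberlain (1987). The duality between scores and influence functions is standard (van der Vaart 1991). Affine optimal recovery is due to Sukharev (1986); see Donoho (1994) for its statistical use. Our explicit estimator starts from the arrival–departure covariance used by Brillinger (1974) and Goldenshluger (2018).

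Section 2 states the problem and Section 3 studies the information bound. Section 4 gives the estimators and upper bounds. Section 5 gives the lower bound and the minimax risk. Section 6 contains the proofs.

## 2 Problem formulation

The customers form a Poisson process $N$ of points $(\tau,s)\in\mathbb R\times(0,\infty)$, where $\tau$ is the arrival epoch and $s$ the service time. Its intensity is $d\tau\,\nu(ds)$, with $\nu$ the restriction of $\lambda G$ to $(0,\infty)$. An atom of $G$ at zero is allowed and produces no customers. We assume throughout that $\rho=\int s\,\nu(ds)<\infty$. The queue length is
$$
X=\sum_{(\tau,s)\in N}e_{\tau,s},\qquad e_{\tau,s}=\mathbf 1_{[\tau,\tau+s)}.
$$
We observe $X^n=(X_1,\dots,X_n)$, where $X_i=X(i\delta)$ and $T=n\delta$. The rate $\lambda$ is known, and $\lambda$ and $x_0>0$ are fixed. Write $\nu(\varphi)=\int\varphi\,d\nu$ and $\psi=\mathbf 1_{(x_0,\infty)}$, so that $G(x_0)=1-\nu(\psi)/\lambda$. For a class $\mathscr C$ put
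$$
\mathcal R[\hat G;\mathscr C]=\sup_{G\in\mathscr C}\big[E_G|\hat G-G(x_0)|^2\big]^{1/2},\qquad
\mathcal R^*[\mathscr C]=\inf_{\hat G}\mathcal R[\hat G;\mathscr C].
$$
Unless stated otherwise, limits refer to an arbitrary sequence with $T\to\infty$ and $\delta\to0$.

Fix $\beta>0$ and let $r$ be the largest integer strictly below $\beta$. Let $[f]$ denote the Hölder seminorm of $f^{(r)}$ with exponent $\beta-r$.

**Definition 1.** Let $I\ni x_0$ be a bounded open interval whose closure lies in $(0,\infty)$, and let $L,K>0$ and $p>1$. The class $\mathscr H$ consists of the distributions $G$ with finite mean and $[G]\le L$ on $I$. We put $\mathscr G=\{G\in\mathscr H:\int s^p\,G(ds)\le K\}$.

**Remark 1.**

(i) By the Arzelà–Ascoli theorem, $\mathscr G$ is weakly compact. By uniform integrability, the covariance $R(t)=\lambda\int_t^\infty(1-G)$ of $X$ is jointly continuous in $(G,t)\in\mathscr G\times[0,\infty)$.

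(ii) Any finite set of values of $X$ is a linear image of independent Poisson counts whose means are linear in the values of $R$ at the time differences. Hence the law and moments of these values are continuous in $G\in\mathscr G$ and in the times. Also, the law of $X^n$ depends only on the numbers $R(k\delta)$.

(iii) Goldenshluger (2015) takes $p=2$, a closed interval and positive service times. That class is weakly dense in $\mathscr G$: mix $G$ with a small atom at zero, then move the atoms at zero and at the right end of $I$ slightly to the right. Estimators may be taken in $[0,1]$, so by (ii) the two classes have the same minimax risk.

**Definition 2.** Let $\mathscr F$ consist of the functions $f$ on $\mathbb R$ with $[f]\le1$, required to be nondecreasing if $\beta\le1$. With $\bar f(k)=\int_k^{k+1}f$, define for $0\le u\le1$
$$
b(u)=\tfrac12\sup\big\{f_1(u)-f_2(u):\ f_1,f_2\in\mathscr F,\ \bar f_1(k)=\bar f_2(k)\text{ for all }k\in\mathbb Z\big\}.
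$$
Write $x_0/\delta=h+u$ with $h$ an integer and $0\le u<1$, and put $B=b(u)L\delta^\beta$.

For example, $b(u)=\{u^2+(1-u)^2\}/4$ when $\beta=1$. In that case $f_1-f_2$ is an arbitrary 1-Lipschitz function with zero cell averages. The extremal one is a constant minus $|y-u|$ on $[0,1]$, continued by reflection.

## 3 Information in the queue-length process

For $z\in L_2(\nu)$ let $S_T(z)$ be the sum of $z(s)$ over the customers with $0<\tau\le T$. Once centred, it is the complete-data score for the perturbation $(1+tz)\nu$. Conditioning on the whole path of $X$, define
$$
J(z)=\limsup_{T\to\infty}\frac1T\operatorname{var}E[S_T(z)\mid X],\qquad
V(G)=\frac1{\lambda^2}\sup_{z\in L_2(\nu)}\frac{\nu(z\psi)^2}{J(z)},
\tag{1}
$$
with $0/0=0$. We relate $V$ to a finite experiment, for the lower bound, and to cumulants, for the upper bound.

**A finite experiment.** Let $\Lambda(a,a')=\{(\tau,s):a<\tau,\ \tau+s\le a'\}$. Let $Y_M$ be the queue length generated by the customers in $\Lambda(0,M)$, and let $S^M(z)$ be the sum of $z(s)$ over them. Put
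$$
J_M(z)=M^{-1}\operatorname{var}E[S^M(z)\mid Y_M],\qquad \chi_M(s)=(1-s/M)_+ .
$$

**Cumulants.** Let $X^\circ$ be the queue generated by the customers with $\tau>0$. It is independent of the earlier customers, and it equals $X$ on $[0,\infty)$ when $X(0)=0$. For $\mathbf t=(t_1,\dots,t_k)$ with $0<t_1\le\dots\le t_k$, the joint cumulant is the mean number of customers present at all these times:
$$
\operatorname{cum}\big(X^\circ(t_1),\dots,X^\circ(t_k)\big)=\nu(\psi_{\mathbf t}),\qquad
\psi_{\mathbf t}(s)=\min\{(s-t_k+t_1)_+,\,t_1\}.
\tag{2}
$$
This is a form of the generating function formulas of Goldenshluger (2015) and Goldenshluger and Koops (2019). The influence function of this cumulant is the Appell polynomial
$$
P_{\mathbf t}(x)=\frac{\partial^k}{\partial\theta_1\cdots\partial\theta_k}\,
\frac{\exp\sum_i\theta_ix(t_i)}{E\exp\sum_i\theta_iX^\circ(t_i)}\bigg|_{\theta=0}.
$$
Enumerate the tuples with rational entries as $\mathbf t_1,\mathbf t_2,\dots$. For a finitely supported real sequence $c$ put
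$$
\psi_c=\sum_lc_l\psi_{\mathbf t_l},\qquad F_c=e^\rho\,\mathbf 1\{X(0)=0\}\sum_lc_lP_{\mathbf t_l}(X).
$$
If $F$ is a functional of $X$, let $F^v$ be the same functional of $X(v+\cdot)$. For such $F$, and for bounded, eventually constant functions $\varphi$, define the seminorms
$$
\|F\|_*^2=\int_{\mathbb R}\operatorname{cov}(F,F^v)\,dv,\qquad
|\varphi|_*^2=\nu(\varphi^2)+32\lambda^2\int_0^\infty\{\varphi(s)-\varphi(\infty)\}^2ds.
$$
Both depend on $G$. Whenever we use the first, the covariance has compact support.

**Proposition 1.** *For every $G$ with finite mean:*

(i) $\lambda^2V(G)=\sup_{M,z}\nu(z\chi_M\psi)^2/J_M(z)$;

(ii) $\inf_c\{\|F_c\|_*+|\psi-\psi_c|_*\}\le\lambda\sqrt{V(G)}$.

**Proposition 2.** *If $G$ is exponential with rate $\mu$, then*
$$
V(G)\ge e^{-2\mu x_0}\Big(\frac{\mu x_0^2}{e^{\mu x_0}-1}+\frac1\lambda\Big).
$$
*The right side tends to $x_0+1/\lambda$ as $\mu\to0$.*

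**Remark 2.** Although $\lambda$ is known, (1) does not impose $\nu(z)=0$. Our classes permit service times much shorter than $\delta$. Mass can therefore be moved to or from a region that the grid does not see.

## 4 Estimation of service time distribution

### 4.1 Estimator construction

We first replace $G(x_0)$ by a quantity that the grid identifies.

**Proposition 3.** *The function $b$ is bounded and bounded away from zero. For each $\varepsilon>0$ there are an integer $k_0$ and a constant $C$ such that the following hold for all $u\in[0,1]$.*

(i) *There are numbers $w_*$ and $w_k$, $-k_0\le k<k_0$, bounded by $C$, with $\sum w_k=1$ and*
$$
\Big|f(u)-w_*-\sum_kw_k\bar f(k)\Big|\le b(u)+\varepsilon\qquad\text{for all }f\in\mathscr F.
$$

(ii) *There are $f_1,f_2\in\mathscr F$ with equal cell averages and $f_1(u)-f_2(u)\ge2b(u)-\varepsilon$. They vanish on $[k_0,\infty)$ and equal a common constant on $(-\infty,-k_0]$, which is zero if $\beta>1$. Their derivatives of orders $0,\dots,r$ are bounded by $C$.*

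Let $m$ be a positive integer. Take the weights for $\varepsilon=1/m$ and put
$$
\psi^\delta(s)=\sum_kw_k\min\{(s/\delta-h-k)_+,1\}.
$$
For $G\in\mathscr H$ and small $\delta$, the function $G((h+y)\delta)/(L\delta^\beta)$ on $[-k_0,k_0]$ extends to a member of $\mathscr F$. Hence
$$
\big|1-\nu(\psi^\delta)/\lambda+w_*L\delta^\beta-G(x_0)\big|\le B+L\delta^\beta/m.
\tag{3}
$$
To any estimator $\theta$ of $\nu(\psi^\delta)$ we associate the estimator $1-\theta/\lambda+w_*L\delta^\beta$ of $G(x_0)$.

**A quadratic statistic.** Call $(i\delta,(i+1)\delta]$ cell $i$. For $i<j$ let $N_{ij}$ count the customers who arrive in cell $i$ and leave in cell $j$. These are independent Poisson variables with means $q_{j-i}$, where
$$
q_k=\int(\delta-|s-k\delta|)_+\,\nu(ds),\qquad \alpha=\sum_{k\ge1}q_k\le\lambda\delta.
$$
With $A_i=\sum_jN_{ij}$ and $D_j=\sum_iN_{ij}$, the observed increments are $\Delta_i=X_{i+1}-X_i=A_i-D_i$. Thus $E\Delta_i=0$, $E\Delta_i^2=2\alpha$ and $E\Delta_i\Delta_{i+k}=-q_k$.

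Let $\langle\cdot\rangle$ denote the average over $1\le i\le n'=n-\lceil\sqrt T/\delta\rceil$, and put $T'=n'\delta\sim T$. A *grid function* is a continuous $\varphi$ that vanishes at zero, is linear on each cell and is eventually constant. For such $\varphi$,
$$
Q(\varphi)=\delta^{-1}\Big\langle\tfrac12\varphi(\infty)\Delta_i^2+\sum_{k\ge1}\{\varphi(\infty)-\varphi(k\delta)\}\Delta_i\Delta_{i+k}\Big\rangle
$$
has mean $\delta^{-1}\sum_kq_k\varphi(k\delta)=\nu(\varphi)$. Up to boundary terms, it is a linear combination of the estimators of Sauri and Veraart (2022).

**The efficient estimator.** Round $\mathbf t_l$ up to the grid, and let $\psi_l^\delta$ be the resulting grid function in (2). Let $\hat\kappa_l$ be the joint cumulant of the empirical distribution of the vectors $(X(i\delta+t))_t$. Here $t$ runs through the rounded tuple, and only the indices $i\le n'$ with $X_i=0$ are used. Put $\hat\pi=\langle\mathbf 1\{X_i=0\}\rangle$.

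For $G\in\mathscr G$ let $c(G)$ be the unique minimizer in
$$
U_m(G)=\min_{c\in\mathbb R^m}\big\{\|F_c\|_*+|\psi-\psi_c|_*+|c|^2/m\big\}.
\tag{4}
$$
To obtain a pilot estimator, enumerate the positive rationals as $r_1,r_2,\dots$ and round them up to grid points $r_l^\delta$. Let $\tilde G$ minimize
$$
\sum_{l:\,r_l\le\sqrt T-1}2^{-l}\min\big\{1,|Q(s\wedge r_l^\delta)-\nu(s\wedge r_l)|\big\}
$$
to within $1/T$ over a countable dense subset of $\mathscr G$. Define
$$
\hat\theta=Q(\psi^\delta)+\mathbf 1\{\hat\pi\ge1/m\}\sum_{l\le m}c_l(\tilde G)\{\hat\kappa_l-Q(\psi_l^\delta)\},
$$
and let $\hat G_m$ be the associated estimator of $G(x_0)$.

**An explicit estimator.** On $\mathscr H$ empty instants can be arbitrarily rare, so we use increments only. Put
$$
a_i=\tfrac12\Delta_i(\Delta_i+1),\quad d_i=\tfrac12\Delta_i(\Delta_i-1),\quad
\hat\alpha=\langle a_i\rangle,\quad\hat q_k=-\langle\Delta_i\Delta_{i+k}\rangle,
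$$
$$
\hat C_k=\langle(a_i-\hat\alpha)(d_{i+k}-\hat\alpha)\rangle-\tfrac12\hat q_k^2,\qquad
\hat C_k'=\langle(a_i-\hat\alpha)(a_{i+k}-\hat\alpha)\rangle-\tfrac12\hat q_k^2.
$$
Let $\omega$ be the grid function with $\omega(k\delta)=\omega_k=\min\{1,(2-k/h)_+\}$ for $k\ge1$. Let $\hat\gamma$ be $Q(\omega)/\lambda$ projected onto $[0,1]$. Define
$$
\check\theta=\delta^{-1}\Big[\hat\alpha-\sum_{k\ge1}\{1-\psi^\delta(k\delta)\}\hat C_k+\hat\gamma\sum_{k=1}^h\hat C_k'\Big],
$$
and let $\check G_m$ be the associated estimator of $G(x_0)$.

### 4.2 Upper bounds on the maximal risk

**Theorem 1.** *There is a choice $m=m(T,\delta)\to\infty$ such that, whenever $G_T\in\mathscr G$ converges weakly to $G$,*
$$
E_{G_T}|\hat G_m-G_T(x_0)|^2\le\frac{V(G)+o(1)}T+(1+o(1))B^2 .
$$

**Theorem 2.** *There is a choice $m=m(T,\delta)\to\infty$ such that*
$$
\mathcal R[\check G_m;\mathscr H]^2\le(1+o(1))\Big[\frac{x_0+1/\lambda}{T}+B^2\Big].
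$$

## 5 Lower bound and the minimax risk

Theorem 1 cannot be improved near any distribution, including those on the boundary of the class.

**Theorem 3.** *Let $G\in\mathscr G$, let $\mathscr U$ be a total variation neighbourhood of $G$, and let $v<V(G)$. Then, for large $T$ and small $\delta$,*
$$
\mathcal R^*[\mathscr G\cap\mathscr U]^2\ge v/T+(1-o(1))B^2.
$$

Together these bounds give the main result.

**Theorem 4.** *As $T\to\infty$ and $\delta\to0$,*
$$
\mathcal R^*[\mathscr G]^2\sim\frac{\sup_{G\in\mathscr G}V(G)}T+b(u)^2L^2\delta^{2\beta},\qquad
\mathcal R^*[\mathscr H]^2\sim\frac{x_0+1/\lambda}T+b(u)^2L^2\delta^{2\beta}.
$$
*The estimators $\hat G_m$ and $\check G_m$, respectively, attain these risks. The constant $\sup_{\mathscr G}V$ is positive and increases to $x_0+1/\lambda$ as $K\to\infty$.*

**Remark 3.**

(i) Within the range $\delta=O(T^{-1/(2\beta+2)})$ of Goldenshluger (2015), the squared risk $T^{-\beta/(\beta+1)}$ is of minimax order only when $\delta\asymp T^{-1/(2\beta+2)}$.

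(ii) For exponential $G$, Theorem 2 of Sauri and Veraart (2022) gives their estimator of $G(x_0)$ the asymptotic variance
$$
\lambda^{-1}e^{-\mu x_0}+\mu^{-1}(1-e^{-2\mu x_0})+2x_0e^{-2\mu x_0}.
$$
This tends to $4x_0+1/\lambda$ as $\mu\to0$. Their estimator therefore misses the minimax constant, by a factor close to four when $\lambda x_0$ is large.

(iii) The results are asymptotic, with $\lambda$ fixed. The sequence $m$ comes from a diagonal argument, and we give no rate for the $o(1)$ terms.

## 6 Proofs

### 6.1 Auxiliary results

Let $\nabla_xZ$ be the change in a functional $Z$ of $N$ when a customer $x$ is added. Write $dx$ for the intensity measure and $N(f)=\sum_{x\in N}f(x)$. We use three standard facts for square integrable $Z$ and $f$ (Last and Penrose 2017, Chapters 4, 12 and 18):

- the Mecke formula, $\operatorname{cov}(N(f),Z)=\int f(x)\,E\nabla_xZ\,dx$;
- the Poincaré inequality, $\operatorname{var}Z\le\int E(\nabla_xZ)^2dx$;
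- the Wiener–Itô integrals $I_1$ and $I_2$ are uncorrelated, and $\operatorname{var}I_2(f)=\iint\{f(x,x')^2+f(x,x')f(x',x)\}\,dx\,dx'$.

**Lemma 1.** *Let $Z_v$ be centred variables, indexed by an interval of length $T$, with $EZ_v^2\le a$. If $Z_v$ and $Z_{v'}$ are uncorrelated for $|v-v'|\ge M$, then $\operatorname{var}\int Z_v\,dv\le MTa$.*

*Proof.* Set $Z_v=0$ outside the interval. Write the integral as $\int_0^M\sum_kZ_{v+kM}\,dv$ and apply the Cauchy–Schwarz inequality. ∎

In particular, suppose that $F$ depends on the path on $[0,M]$ and has conditional mean zero given the customers with $\tau\le0$. Then
$$
\|F\|_*^2\le M\,EF^2.
\tag{5}
$$

**Lemma 2.** *Let $f_T(\tau,s)=z(s)M^{-1}\int_{-M}^T\mathbf 1\{(\tau,s)\in\Lambda(v,v+M)\}\,dv$. Then $f_T=z\chi_M$ whenever $\tau\le T$ and $\tau+s\ge0$, and*
$$
\operatorname{var}E[N(f_T)\mid X]\le(T+M)J_M(z).
$$
*Consequently $J(z\chi_M)\le J_M(z)$.*

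*Proof.* The indicator equals one for $\tau+s-M\le v<\tau$, which gives the first claim. Let $Z_v$ be the centred conditional expectation of the sum of $z$ over $\Lambda(v,v+M)$, given the queue those customers generate. The path $X$ is a function of that queue and of the other customers, who are independent of $\Lambda(v,v+M)$. So, up to a constant, $E[N(f_T)\mid X]=E[M^{-1}\int Z_v\,dv\mid X]$. Apply Lemma 1 with $a=MJ_M(z)$. The last claim holds because $N(f_T)-S_T(z\chi_M)$ has bounded variance. ∎

**Lemma 3.** *Let $Z$ have a finite fourth moment. If $\|\nabla_xZ\|_4=O(1)$ and $\nabla_xZ=0$ outside a set of intensity $O(T)$, then $\|Z-EZ\|_4=O(\sqrt T)$.*

*Proof.* Take $EZ=0$. The Poincaré inequality gives $\operatorname{var}Z=O(T)$. Applying it to $Z^2$, with $\nabla(Z^2)=2Z\nabla Z+(\nabla Z)^2$, gives $\|Z\|_4^4\le O(T^2)+O(T)\|Z\|_4^2$. ∎

We apply Lemma 3 to polynomials in the increments. In each case $\nabla_xZ$ is bounded by a fixed polynomial in the number of arrivals and departures within a fixed distance of the two endpoints of $x$. It vanishes unless an endpoint lies in $[0,T]$. Arrivals and departures are each Poisson with rate at most $\lambda$, so the conclusion is uniform in $G$.

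**Lemma 4.** *Let $\varphi$ range over uniformly bounded grid functions that are constant beyond a fixed point. Then $\|Q(\varphi)-\nu(\varphi)\|_4=O(T^{-1/2})$ uniformly in $G$. Uniformly on $\mathscr G$,*
$$
T\operatorname{var}Q(\varphi)\le\delta^{-1}\sum_{k\ge1}q_k\varphi(k\delta)^2+32\lambda^2\delta\sum_{k\ge0}\{\varphi(k\delta)-\varphi(\infty)\}^2+o(1).
$$

*Proof.* The first claim follows from Lemma 3. For the second, write $T'Q=\frac12\Delta^\top\Xi\Delta$, where
$$
\Xi_{ij}=\{\varphi(\infty)-\varphi(|i-j|\delta)\}\mathbf 1\{1\le i\wedge j\le n'\}.
$$
Adding a customer to $N_{ij}$ changes $T'Q$ by
$$
\{(\Xi\Delta)_i-(\Xi\Delta)_j\}+\{\tfrac12\Xi_{ii}+\tfrac12\Xi_{jj}-\Xi_{ij}\}.
$$
The first term is centred. For any sequence $g$ we have $\sum_{i<j}q_{j-i}(g_i-g_j)^2\le4\alpha\sum g_i^2$, and the left side equals $\operatorname{var}\sum g_i\Delta_i$. Using this twice, the contribution of the first term to the Poincaré bound is at most
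$$
16\alpha^2\sum_{i,j}\Xi_{ij}^2\le32\alpha^2n\sum_{k\ge0}\{\varphi(k\delta)-\varphi(\infty)\}^2.
$$
The second term equals $\varphi((j-i)\delta)$ if both indices lie in $[1,n']$, and it vanishes if neither does. Otherwise it is bounded, and the customers concerned have total intensity at most $2\rho$. ∎

### 6.2 Proof of Proposition 1

Let $W$ be the supremum in (i). Lemma 2 gives $W\le\lambda^2V$. For $\Gamma\ge1$ define, on the bounded and eventually constant Borel functions, the seminorm
$$
U(\varphi)=\inf_c\{\|F_c\|_*+\Gamma|\varphi-\psi_c|_*\}.
$$
Steps $1^\circ$ to $4^\circ$ show that $U(\psi)^2\le W$. By the Hahn–Banach theorem there is a linear functional $\ell$ with
$$
\ell(\psi)=U(\psi),\qquad|\ell(\varphi)|\le\Gamma|\varphi|_*,\qquad|\ell(\psi_c)|\le\|F_c\|_* .
$$
We shall turn $\ell$ into a perturbation of $\nu$ whose information is asymptotically at most one.

$1^\circ$. *From polynomials to bounded functionals.* Let $H$ be a functional of paths on $[0,M]$, with $M$ an integer and $EH(X^\circ)=0$. Put
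$$
F_H=e^\rho\mathbf 1\{X(0)=0\}H(X),\qquad\psi_H(s)=\int_0^MEH(X^\circ+e_{\tau,s})\,d\tau .
$$
The function $\psi_H$ is constant for $s\ge M$. We claim that for bounded $H$,
$$
|\ell(\psi_H)|\le\|F_H\|_*.
\tag{6}
$$
The definition of $P_{\mathbf t}$ gives $EP_{\mathbf t}(X^\circ)=0$ and $EP_{\mathbf t}(X^\circ+e_{\tau,s})=\prod_ie_{\tau,s}(t_i)$. Hence $\psi_H=\psi_{\mathbf t}$ for $H=P_{\mathbf t}$. Each $P_{\mathbf t}$ is a monomial plus terms of lower degree. So (6) holds for every centred polynomial in the values at positive rational times.

Let $\mathfrak m$ be the finite measure on paths given by
$$
\mathfrak m=\operatorname{law}(X^\circ)+\int_0^M\!\!\int\operatorname{law}(X^\circ+e_{\tau,s})\,\nu_1(ds)\,d\tau ,
$$
where $\nu_1$ is the sum of $\nu$, Lebesgue measure on $(0,M)$ and a unit mass at $M$. The coordinates have exponential moments under $\mathfrak m$, and those at rational times generate the $\sigma$-field. Thus the polynomials are dense in $L_2(\mathfrak m)$, and a centred $H$ is a limit of centred polynomials. By (5) and the Cauchy–Schwarz inequality, both $\|F_H\|_*$ and $|\psi_H|_*$ are at most a constant times $\|H\|_{L_2(\mathfrak m)}$. This proves (6).

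$2^\circ$. *The functional has a density.* Let $f$ be bounded and vanish outside $(0,M]$. On paths over $[0,M+1]$ define $H(e_{\tau,s})=f(s)$ for $0<\tau<1$ and $s\le M$. Put $H(0)=-\nu(f)$, and $H=0$ for all other paths.

Let $\pi_0>0$ be the probability of no arrival in $(0,M+1]$. Then $EH(X^\circ)=0$ and $\psi_H=\pi_0f$. By (5) and (6), $|\ell(f)|\le C_M\nu(f^2)^{1/2}$. Hence there is a function $z$, square integrable for $\nu$ on bounded sets, such that $\ell(f)=\nu(zf)$ for all bounded $f$ of bounded support. In particular $J_k(z)$ is defined for every $k$.

$3^\circ$. *The information of $z$.* Let $\xi$ and $\eta$ be the first and last integers in $[0,M]$ at which $X$ vanishes, if there are any. Put $\pi_{ij}=P(\xi=i,\eta=j)$. Take bounded functionals $H_k$ of paths on $[0,k]$ with $EH_k(Y_k)=0$, and set
$$
F=\sum_{i<j}\mathbf 1\{\xi=i,\eta=j\}H_{j-i}(X(i+\cdot)).
$$
The event $\{\xi=i,\eta=j\}$ does not involve the customers in $\Lambda(i,j)$. On this event those customers generate the path on $[i,j]$. So (5) applies and gives
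$$
\|F\|_*^2\le M\sum_{i<j}\pi_{ij}\,EH_{j-i}(Y_{j-i})^2.
\tag{7}
$$
By inclusion–exclusion,
$$
\mathbf 1\{\xi=i,\eta=j\}=\sum_{\mathcal A}(-1)^{|\mathcal A|}\mathbf 1\{X=0\text{ on }\mathcal A\},
$$
where $\{i,j\}\subset\mathcal A\subset\{0,\dots,i\}\cup\{j,\dots,M\}$. After a time shift by $\min\mathcal A$, the term $\mathbf 1\{X=0\text{ on }\mathcal A\}H_{j-i}(X(i+\cdot))$ has the form $F_H$ with $H$ bounded and centred.

To compute $\psi_H$ for this term, add a customer. If it is present at a point of $\mathcal A$, the term becomes zero. If it is absent throughout $[i,j]$, the term still has mean zero. Only customers in $\Lambda(i,j)$ remain, so
$$
\psi_H(s)=P(X=0\text{ on }\mathcal A)\int_0^{(j-i-s)_+}EH_{j-i}(Y_{j-i}+e_{\tau,s})\,d\tau .
$$
By step $2^\circ$ and the Mecke formula,
$$
\ell(\psi_H)=P(X=0\text{ on }\mathcal A)\operatorname{cov}\big(S^{j-i}(z),H_{j-i}(Y_{j-i})\big).
$$
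Shifting individual summands in time does not change $\|\cdot\|_*$. Applying (6) to the signed sum of the shifted terms therefore gives
$$
\sum_{i<j}\pi_{ij}\operatorname{cov}\big(S^{j-i}(z),H_{j-i}(Y_{j-i})\big)\le\|F\|_*.
$$
Now let $H_k(Y_k)$ tend in $L_2$ to the centred version of $E[S^k(z)\mid Y_k]$. With (7) we obtain
$$
\sum_{i<j}\pi_{ij}\,(j-i)\,J_{j-i}(z)\le M.
\tag{8}
$$
The indicators $\mathbf 1\{X(t)=0\}$ have mean $e^{-\rho}$, and their covariance at lag $t$ is
$$
e^{-2\rho}(e^{R(t)}-1)\longrightarrow0\qquad(t\to\infty).
\tag{9}
$$
By Chebyshev's inequality, $(\eta-\xi)/M\to1$ in probability as $M\to\infty$. Hence (8) implies $\liminf_{k\to\infty}J_k(z)\le1$.

$4^\circ$. *The value of the functional.* For integers $k>x_0$,
$$
\psi-\chi_k\psi=k^{-1}\big(s\wedge k-s\mathbf 1\{s\le x_0\}\big).
$$
The function $s\wedge k$ is $\psi_{\mathbf t}$ for $\mathbf t=(k)$. So (5) gives $|\ell(s\wedge k)|\le(ke^\rho\rho)^{1/2}$. It follows that
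$$
\nu(z\chi_k\psi)=\ell(\chi_k\psi)\to\ell(\psi)=U(\psi).
$$
Together with step $3^\circ$ this proves $U(\psi)^2\le W$. Taking $\Gamma=1$ gives (ii).

$5^\circ$. *Proof that $\lambda^2V\le W$.* We may assume $W<\infty$. Letting $\Gamma\to\infty$ produces coefficients $c$ with $|\psi-\psi_c|_*\to0$ and $\limsup\|F_c\|_*^2\le W$.

Let $z\in L_2(\nu)$ be arbitrary, and let $F_c$ depend on the path on $[0,M]$. The Mecke formula gives $\operatorname{cov}(S_T(z),F_c^v)=\nu(z\psi_c)$ for $0\le v\le T-M$. Integrate over $v$, condition on $X$ and use the Cauchy–Schwarz inequality. As $T\to\infty$ this yields $\nu(z\psi_c)^2\le J(z)\|F_c\|_*^2$. Passing to the limit in $c$ gives $\nu(z\psi)^2\le J(z)W$. ∎

### 6.3 Proof of Proposition 2

Put $\kappa=e^{\mu x_0}-1$ and $g=\mathbf 1_{[0,x_0]}-\kappa\mathbf 1_{(x_0,\infty)}$. Then $\int g\,dG=0$ and $\int g^2dG=\kappa$. Take $z(s)=g(s)/\mu-\int_0^sg$. Since $\mu e^{-\mu s}z(s)$ is the derivative of $e^{-\mu s}\int_0^sg$, we have
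$$
\nu(z)=0,\qquad \nu(z\psi)=-\lambda x_0e^{-\mu x_0}.
$$
Let $\bar g(t)$ be the average of $g(t-\tau)$ over the customers present at $t$, or zero if there are none. Up to boundary terms of bounded variance,
$$
S_T(z)=\mu^{-1}\sum_{0<\tau+s\le T}g(s)-\int_0^TX(t)\bar g(t)\,dt.
$$
Given $X$ and the identities of the earlier departures, each departure removes a uniformly chosen customer. Inside $E[\,\cdot\mid X]$ we may therefore replace $g(s)$ by the value of $\bar g$ just before that departure. The expression becomes the martingale
$$
\mu^{-1}\int_0^T\bar g(t-)\{dD(t)-\mu X(t)\,dt\},
$$
where $D(t)$ counts departures. Its variance is $\mu^{-1}T\,E[X(0)\bar g(0)^2]$. Given $X(0)$, the ages of the customers present are independent with law $G$, so this variance is at most $T\kappa/\mu$. Thus $J(z)\le\kappa/\mu$.

The number of arrivals $S_T(1)$ is a function of $X$ and is uncorrelated with $S_T(z)$. Hence $J(z+a)=J(z)+a^2\lambda$ for constants $a$. Insert $z+a$ in (1) and maximize over $a$. ∎

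### 6.4 Proof of Proposition 3

Let $g=f_1-f_2$ with $f_i\in\mathscr F$. A polynomial of degree $r$ is determined by its averages over $r+1$ consecutive cells. Taylor's formula therefore gives, on any such cells,
$$
|g^{(j)}|\le C_\beta\big(1+\max_k|\bar g(k)|\big),\qquad0\le j\le r,
\tag{10}
$$
with the maximum taken over those cells.

For large $k_0$, define $b_0(u)$ like $b(u)$, but constrain only the cells $-k_0\le k<k_0$. By (10), $b\le b_0\le C_\beta$. The set $\mathscr F-\mathscr F$ contains a small multiple of every smooth function of compact support. Taking $g$ proportional to $\cos2\pi(y-u)$ on $[-k_0,k_0]$ shows that $\inf_ub_0(u)>0$.

*Localization.* Take a pair admissible for $b_0$. The primitive $g_1(y)=\int_0^yg$ vanishes at the integers of $[-k_0,k_0]$ and is bounded there by $C_\beta$. Let $\zeta(y)=\zeta_0(y/k_0)$, where $\zeta_0$ is smooth, takes values in $[0,1]$, is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$. Then $g^*=(\zeta g_1)'$ has zero average on every cell, and $g^*(u)=g(u)$.

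If $\beta>1$, put $f_{1,2}^*=\pm g^*/2$. Leibniz's rule and (10) give $[f_i^*]\le1+O(k_0^{r-\beta})$.

If $\beta\le1$, put
$$
f_{1,2}^*(y)=\tfrac12\{f_1(y)+f_2(y)\pm g^*(y)\}+C'y/k_0
$$
on $[-k_0,k_0]$, and extend by constants. An increment of $\frac12(f_1+f_2\pm g^*)$ over $[y,y']$ is a convex combination of the increments of $f_1$ and $f_2$, plus $O(|y-y'|/k_0)$. For a suitable $C'=C'(\beta)$ the $f_i^*$ are thus nondecreasing, and $[f_i^*]\le1+O(k_0^{-\beta})$.

In both cases, divide by $1+O(k_0^{r-\beta})$ and subtract the common value at $k_0$. This proves (ii), and it shows that $b_0\le(1+O(k_0^{r-\beta}))\,b$ uniformly in $u$. In particular $\inf b>0$.

*Weights.* Let $\Omega(\mathbf y)$ be the supremum of $g(u)$ over the $g\in\mathscr F-\mathscr F$ with $(\bar g(k))_{-k_0\le k<k_0}=\mathbf y$. This function is concave. By (10) it is bounded on a neighbourhood of zero, uniformly in $u$. It therefore has a uniformly bounded supergradient $w$ at zero.

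Consequently $f(u)-\sum w_k\bar f(k)$, for $f\in\mathscr F$, ranges over an interval that contains zero and has length at most $\Omega(0)=2b_0(u)$. Let $w_*$ be its midpoint. Since $\mathscr F$ contains the constants, $\sum w_k=1$. This proves (i). ∎

### 6.5 Proof of Theorem 1

Fix $m>2\sup_{\mathscr G}e^\rho$. All error terms below are uniform on $\mathscr G$.

$1^\circ$. *Coefficients.* By Remark 1, $\|F_c\|_*$ is continuous in $(G,c)$. So is $|\psi-\psi_c|_*$, because $\psi-\psi_c$ is bounded, vanishes at zero and is continuous except at $x_0$, where $G$ has no atom. The objective in (4) is strictly convex and coercive. Hence $c(G)$ and $U_m(G)$ are continuous on the compact set $\mathscr G$.

The map $G\mapsto(\nu(s\wedge r_l))_l$ is continuous and injective. By Lemma 4 and compactness, $\tilde G$ is uniformly consistent in the weak topology. Therefore $\|c(\tilde G)-c(G)\|_4\to0$.

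$2^\circ$. *Linearization.* By (9), $\hat\pi-e^{-\rho}\to0$ in probability. Thus $\mathbf 1\{\hat\pi\ge1/m\}/\hat\pi-e^\rho$ is bounded and tends to zero in probability.

The error of an empirical moment entering $\hat\kappa_l$ has the form
$$
\hat\pi^{-1}\Big\langle\mathbf 1\{X_i=0\}\Big(\prod_tX(i\delta+t)-E\prod_tX^\circ(t)\Big)\Big\rangle,
$$
where all $t$ are at most a fixed $M$. The $i$th summand has bounded moments. It is determined by the customers with $\tau\le i\delta+M$, and it has mean zero given those with $\tau\le i\delta$. Split the indices into residue classes modulo $\lceil M/\delta\rceil$. Each class gives a martingale with $O(T)$ terms. By Burkholder's inequality, the average is $O(T^{-1/2})$ in every $L_q$, $q<\infty$.

A cumulant is a polynomial in moments, with influence function $P_{\mathbf t}$. Hence, in $L_4$,
$$
\mathbf 1\{\hat\pi\ge1/m\}\{\hat\kappa_l-\nu(\psi_l^\delta)\}=\bar F_l+o(T^{-1/2}).
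$$
Here $\bar F_l=\langle e^\rho\mathbf 1\{X_i=0\}P_{\mathbf t}(X(i\delta+\cdot))\rangle$, with $\mathbf t$ the rounded tuple. Using step $1^\circ$, Lemma 4 and Hölder's inequality, we obtain, in $L_2$,
$$
\hat\theta-\nu(\psi^\delta)=\sum_lc_l\bar F_l+\{Q(\varphi)-\nu(\varphi)\}+o(T^{-1/2}),
\tag{11}
$$
where $c=c(G)$ and $\varphi=\psi^\delta-\sum_lc_l\psi_l^\delta$.

$3^\circ$. *The risk.* Both leading terms in (11) are centred. The quantity $T\operatorname{var}\sum c_l\bar F_l$ is, up to $o(1)$, a Riemann sum of covariances over a bounded range of lags. By Remark 1(ii) it equals $\|F_c\|_*^2+o(1)$.

The function $\varphi$ is bounded. It converges uniformly to $\psi-\psi_c$ outside an $O(\delta)$ neighbourhood of $x_0$, and that neighbourhood has mass $O(\delta^{\beta\wedge1})$. Lemma 4 gives $T\operatorname{var}Q(\varphi)\le|\psi-\psi_c|_*^2+o(1)$.

So the left side of (11) has mean $o(T^{-1/2})$ and $L_2$ norm at most $(U_m(G)+o(1))/\sqrt T$. With (3),
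$$
E_G|\hat G_m-G(x_0)|^2\le\frac{U_m(G)^2}{\lambda^2T}+\Big(B+\frac{L\delta^\beta}m\Big)^2+o(T^{-1}+\delta^{2\beta}).
$$
This remains true if $m=m(T,\delta)$ tends to infinity slowly enough.

The functions $U_m$ are continuous and decrease in $m$. By Proposition 1(ii) their limit is at most $\lambda\sqrt V$. If $G_T\to G$, then $\limsup U_{m(T,\delta)}(G_T)\le U_{m'}(G)$ for every fixed $m'$. Let $m'\to\infty$ and recall that $b$ is bounded away from zero. ∎

### 6.6 Proof of Theorem 2

Fix $m$. All error terms below are uniform on $\mathscr H$. Put $\varphi_k=1-\psi^\delta(k\delta)$ and $\gamma=\nu(\omega)/\lambda\in[0,1]$.

$1^\circ$. *Linearization.* We have $Ea_i=Ed_i=\alpha$. The increments $\Delta_i$ and $\Delta_{i+k}$ share only the count $N_{i,i+k}$, with opposite signs. A mixed cumulant containing $j$ copies of $\Delta_{i+k}$ therefore equals $(-1)^jq_k$. It follows that
$$
\operatorname{cov}(a_i,d_{i+k})=q_k+\tfrac12q_k^2,\qquad\operatorname{cov}(a_i,a_{i+k})=\tfrac12q_k^2.
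$$
By Lemma 3, each of $\langle a_{i+k}\rangle-\alpha$, $\langle d_{i+k}\rangle-\alpha$ and $\hat q_k-q_k$ is $O(\delta/\sqrt T)$ in $L_4$. The sums in $\check\theta$ have $O(1/\delta)$ terms. We make three replacements in $\check\theta$ and measure their cost in $L_2$.

- Replacing $\hat\alpha$ by $\alpha$ changes $\hat C_k$ by $(\hat\alpha-\alpha)(\langle d_{i+k}\rangle-\alpha)$, and changes $\hat C'_k$ similarly. The total cost is $O(1/T)$.
- Replacing $\hat q_k$ by $q_k$ costs $O(\delta/\sqrt T+1/T)$, because $\sum q_k\le\lambda\delta$.
- The factor that now multiplies $\hat\gamma$ is centred, and is $O(T^{-1/2})$ in $L_4$ by Lemma 3. By Lemma 4, replacing $\hat\gamma$ by $\gamma$ costs $O(1/T)$.

Since $\delta^{-1}(\alpha-\sum\varphi_kq_k)=\nu(\psi^\delta)$, we obtain
$$
\check\theta-\nu(\psi^\delta)=(Z-EZ)/T'+o(T^{-1/2})
\tag{12}
$$
in $L_2$, where
$$
Z=\sum_{i=1}^{n'}\Big[a_i-(a_i-\alpha)\Big\{\sum_{k\ge1}\varphi_k(d_{i+k}-\alpha)-\gamma\sum_{k=1}^h(a_{i+k}-\alpha)\Big\}\Big].
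$$

$2^\circ$. *Passing to arrivals and departures.* Define $Z'$ in the same way, with $A_i$, $D_i$ and $\mathbf 1\{k\le h\}$ in place of $a_i$, $d_i$ and $\varphi_k$. We have $a_i=A_i$ and $d_i=D_i$ unless $A_i+D_i\ge2$. Also $\varphi_k=\mathbf 1\{k\le h\}$ unless $|k-h|\le k_0$.

Add a customer to $N_{ij}$. The resulting change in $Z-Z'$ is bounded in $L_4$. If $|j-i-h|>k_0$, the change is $O(\delta)$ unless one of the following occurs:

- a cell within $h+k_0$ of $i$ or $j$ holds two events after the addition;
- another event lies at a lag between $h-k_0$ and $h+k_0$ from $i$ or $j$.

These exceptions have probability $O(\delta)$. The customers with $|j-i-h|\le k_0$ have intensity $O(\delta^{\beta\wedge1})$ per unit time. The Poincaré inequality now gives $\operatorname{var}(Z-Z')=o(T)$.

$3^\circ$. *The variance of $Z'$.* Label customers by their cells, $x=(i,j)$ and $x'=(i',j')$. For $l>i$, the product $(A_i-\alpha)(D_l-\alpha)$ is a double Wiener–Itô integral plus $N_{il}$, and $(A_i-\alpha)(A_l-\alpha)$ is a double integral. Hence
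$$
Z'-EZ'=I_1\big(\mathbf 1\{1\le i\le n',\,j-i>h\}\big)-I_2(f),
$$
$$
f(x,x')=\mathbf 1\{1\le i\le n'\}\big(\mathbf 1\{1\le j'-i\le h\}-\gamma\mathbf 1\{1\le i'-i\le h\}\big).
$$
The first integral has variance at most $\lambda T'$.

Let $y_k$ be the number of ordered pairs in $\{1,\dots,h\}^2$ with sum $k$. Summing over $i'-i$ gives
$$
\iint f^2=n'\Big[h\alpha^2(1+\gamma^2)-2\gamma\alpha\sum_kq_k(h-k)_+\Big],
$$
$$
\iint f(x,x')f(x',x)=n'\Big[\sum_{k,k'}q_kq_{k'}y_{k+k'}-2\gamma\alpha\sum_kq_ky_k\Big]+O(1).
$$
The $O(1)$ term comes from indices near the ends of $[1,n']$.

From $y_k=\min\{k-1,2h+1-k\}_+$ we get $(h-k)_++y_k\ge h\omega_k-1$. We also have $y_{k+k'}\le h\omega_k\omega_{k'}$. Indeed, $y_{k+k'}$ is always at most $h$, it is at most $(2h-k)_+$ when $k>h$, and it vanishes when both indices exceed $h$.

Since $\sum q_k\omega_k=\gamma\lambda\delta$ and $0\le\alpha\le\lambda\delta$,
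$$
\operatorname{var}I_2(f)\le n'h\big[\alpha^2+\gamma^2(\lambda\delta-\alpha)^2\big]+o(T)\le\lambda^2x_0T'+o(T).
$$
By (12), $\check\theta-\nu(\psi^\delta)$ has mean $o(T^{-1/2})$ and second moment at most $(\lambda^2x_0+\lambda+o(1))/T$. Combine this with (3) and let $m\to\infty$ slowly. ∎

### 6.7 Proof of Theorem 3

We construct two one-parameter families that give the same laws for the data and differ by almost $2B$ at $x_0$. Assume $v>0$. If $v\le0$, take $z=0$ and use only steps $2^\circ$ and $3^\circ$.

$1^\circ$. *Choice of a direction.* By Proposition 1(i) there are $M$ and $z$ with
$$
\nu(z\chi_M\psi)^2>\lambda^2vJ_M(z).
\tag{13}
$$
The seminorm $J_M^{1/2}$ is dominated by the norm of $L_2(\nu)$ on $(0,M)$. So we may take $z$ smooth, with compact support in $(0,M)$.

For this $z$, both sides of (13) are continuous in $\nu$ for the total variation distance. To see this for $J_M$, write
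$$
\operatorname{var}E[S^M\mid Y_M]=\operatorname{var}S^M-\inf_HE\{S^M-H(Y_M)\}^2.
$$
If $S^M$ is truncated, $H$ may be truncated at the same level, and the expression is continuous in the law of $N$ on $\Lambda(0,M)$. The truncation error is uniformly small because the fourth moments of $S^M$ are bounded.

$2^\circ$. *Moving inside the class.* There is a distribution $G^0$, as close to $G$ in total variation as we wish, with the following properties for some $\eta>0$:

- it has an atom at zero, $[G^0]<L$ on $I$, and its $p$th moment is less than $K$;
- its $r$th derivative is constant on $[x_0-\eta,x_0+\eta]$;
- if $\beta>1$, its density is bounded away from zero on that interval.

For $\beta\le1$, move the mass of $[x_0-\eta,x_0+\eta]$ to zero, and then mix with a small atom at zero.

For $\beta>1$, compose $G^{(r)}$ on $I$ with the contraction
$$
x\mapsto x_0+\operatorname{sign}(x-x_0)(|x-x_0|-\eta)_+,
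$$
and integrate, keeping the lower derivatives at $x_0$. The seminorm does not increase, and the new first derivative tends to $G'$ uniformly as $\eta\to0$. Add a constant $\varepsilon'$ to it, and take $\eta$ so small that the sum is at least $\varepsilon'/2$. Use this density on $I$ and the original measure off $I$. Multiply by $1-\varepsilon''$, with $\varepsilon'\ll\varepsilon''\ll1$, and put the remaining mass at zero.

We choose $G^0$ in the interior of $\mathscr U$ and so that (13) holds for its intensity $\nu^0$.

$3^\circ$. *Two indistinguishable families.* Fix $\varepsilon\in(0,1)$ with $\varepsilon<\inf b$, and take $f_1,f_2$ from Proposition 3(ii). For $|t|\le t_0$ and $x\ge0$ put
$$
G_{t,i}(x)=G^0(x)-t\int_{(x,\infty)}z\chi_M\,dG^0+(1-\varepsilon)L\delta^\beta f_i(x/\delta-h),\qquad i=1,2.
$$
We check that $G_{t,i}\in\mathscr G\cap\mathscr U$ if first $t_0$ and then $\delta$ are small.

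The second term multiplies $dG^0$ by $1+tz\chi_M$ on $(0,\infty)$. The third term is nondecreasing if $\beta\le1$. If $\beta>1$, its derivative is $O(\delta^{\beta-1})$ and is supported where the density of $G^0$ is bounded below. The atom at zero absorbs the changes of mass. So $G_{t,i}$ is a distribution function, it lies in $\mathscr U$, and it satisfies the moment bound.

The second term has seminorm $O(t_0)$ on $I$. For two points within $\eta$ of $x_0$, the Hölder quotient of $G_{t,i}^{(r)}$ is thus at most $(1-\varepsilon)L+O(t_0)$. For any other pair, the third term contributes only if the points are at least $\eta/2$ apart, and then it contributes $O(\delta^{\beta-r})$. Since $[G^0]<L$, the Hölder condition holds in both cases.

The functions $G_{t,1}$ and $G_{t,2}$ have the same integral over every cell. By Remark 1(ii) they give the same law for $X^n$; let $E_t$ denote expectation under it. Let $\theta(t)$ be the midpoint of their values at $x_0$. For any estimator $\hat G$,
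$$
\max_iE_t|\hat G-G_{t,i}(x_0)|^2\ge E_t|\hat G-\theta(t)|^2+(1-\varepsilon)^2(b(u)-\varepsilon)^2L^2\delta^{2\beta}.
\tag{14}
$$
The function $\theta$ is affine, with slope $-\nu^0(z\chi_M\psi)/\lambda$.

$4^\circ$. *The Fisher information.* Let $\nu_t$ be the intensity for $G_{t,1}$. We may assume $\nu_t\ge\nu^0/2$. Then $\partial_t\nu_t=z_t\chi_M\nu_t$, where $z_t=z\,d\nu^0/d\nu_t$ is uniformly bounded. Moreover $\nu_t((z_t-z)^2)\le C\|\nu_t-\nu^0\|_{TV}$. By step $1^\circ$, the value of $J_M(z_t)$ under $\nu_t$ is as close as we wish to that of $J_M(z)$ under $\nu^0$, when $t_0$ and $\delta$ are small.

The vector $X^n$ is a function of finitely many independent Poisson counts. Their means are affine in $t$ and are either positive or identically zero, so the model is regular. Build $f_T$ from $z_t$ as in Lemma 2. It equals the logarithmic derivative of the intensity for every customer present during $[0,T]$, and the other customers are independent of $X^n$. The score of $X^n$ is therefore the centred version of $E_t[N(f_T)\mid X^n]$. By Lemma 2, the Fisher information satisfies $\mathcal I(t)\le(T+M)J_M(z_t)$.

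Take a smooth prior density $\varpi$ on $[-t_0,t_0]$ that vanishes at the endpoints and has $\mathcal I_\varpi=\int\varpi'^2/\varpi<\infty$. The van Trees inequality (Gill and Levit 1995) states that
$$
\int E_t|\hat G-\theta(t)|^2\varpi(t)\,dt\ge\frac{(\theta')^2}{\int\mathcal I(t)\varpi(t)\,dt+\mathcal I_\varpi}.
$$
By the strict inequality (13) for $\nu^0$, the right side is at least $v/T$ for large $T$. Insert this in (14). Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 6.8 Proof of Theorem 4

Apply Theorems 2 and 3 along a sequence with $T\delta^{2\beta}\to0$. This gives $V\le x_0+1/\lambda$ on $\mathscr G$. The choice $z=1$ in (1) gives $V(G)\ge(1-G(x_0))^2/\lambda$, so $\sup_{\mathscr G}V>0$.

The lower bound for $\mathscr G$ is Theorem 3. For the upper bound, choose $G_T$ at which $\hat G_m$ nearly attains its maximal risk. By compactness, every subsequence of $G_T$ has a weakly convergent subsequence, and Theorem 1 applies to it.

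The upper bound for $\mathscr H$ is Theorem 2. An exponential law with small rate $\mu$ belongs to $\mathscr H$, and it belongs to $\mathscr G$ when $K$ is large. Theorem 3 and Proposition 2, with $\mu\to0$, give the lower bound for $\mathscr H$. Proposition 2 also gives the limit of $\sup_{\mathscr G}V$ as $K\to\infty$. ∎

## References

Bingham, N. H. and Pitts, S. M. (1999). Non-parametric estimation for the $M/G/\infty$ queue. *Ann. Inst. Statist. Math.* 51, 71–97.

Blanghaps, N., Nov, Y. and Weiss, G. (2013). Sojourn time estimation in an $M/G/\infty$ queue with partial information. *J. Appl. Probab.* 50, 1044–1056.

Brillinger, D. R. (1974). Cross-spectral analysis of processes with stationary increments including the stationary $G/G/\infty$ queue. *Ann. Probab.* 2, 815–827.

Brown, M. (1970). An $M/G/\infty$ estimation problem. *Ann. Math. Statist.* 41, 651–654.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 305–334.

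Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Goldenshluger, A. (2015). Nonparametric estimation of service time distribution in the $M/G/\infty$ queue and related estimation problems. arXiv:1508.00076. Journal version: *Adv. Appl. Probab.* 48 (2016), 1117–1138.

Goldenshluger, A. (2018). The $M/G/\infty$ estimation problem revisited. *Bernoulli* 24, 2531–2568.

Goldenshluger, A. and Koops, D. T. (2019). Nonparametric estimation of service time characteristics in infinite-server queues with nonstationary Poisson input. *Stochastic Systems* 9, 183–207.

Hall, P. and Park, J. (2004). Nonparametric inference about service time distribution from indirect measurements. *J. R. Stat. Soc. B* 66, 861–875.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

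Pickands, J. and Stine, R. A. (1997). Estimation for an $M/G/\infty$ queue with incomplete information. *Biometrika* 84, 295–308.

Sauri, O. and Veraart, A. E. D. (2022). Nonparametric estimation of trawl processes: theory and applications. arXiv:2209.05894.

Sukharev, A. G. (1986). On the existence of optimal affine methods for approximating linear functionals. *J. Complexity* 2, 317–322.

van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.* 19, 178–204.
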